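# Zero-Crossing Events Attain the Data-Rate Limit in Boundary Control of a Class of Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a linear parabolic PDE with one input and one output can be stabilized from the zero crossings of that output alone. The sensor checks the sign of the output on a clock of period $h$. It sends an empty packet if the sign has changed and a dwell-time $\tau$ has elapsed since the last packet. For a stabilizable and detectable plant and all but countably many $h$, global exponential convergence is achievable if and only if $e^{-Hh}+e^{-H\tau}>1$, where $H$ is the sum of the real parts of the unstable eigenvalues. No $h$ is excluded for the 1-D reaction-diffusion equation with anticollocated sensing and actuation. The condition is necessary for every trigger that sends empty packets with the same clock and dwell-time, even one that knows the full state. The controller uses an exact model and may update the input at every clock tick. For unstable self-adjoint plants and a fixed decay rate, prescribing any dwell-time between control updates lowers the largest admissible $\tau$ by at most a constant as $h\to0$.

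## I. Introduction

Event-triggered control (ETC) saves communication by letting the measured signals decide when a message is sent. A design is usually certified by a minimal dwell-time between events, and motivated by the expectation that it communicates less than periodic sampling. Two basic questions are how long the dwell-time can be, and how much the device that generates the events needs to know.

For reaction-diffusion PDEs, event-triggered boundary control with full state feedback was developed in [2]. Rathnayake, Diagne, Espitia, and Karafyllis [1] gave a design with boundary sensing only, under Robin actuation, and raised the problem of Zeno-free ETC for general parabolic systems with boundary actuation and observation. Later work treats collocated sensing [3], less conservative triggers [4], sampled measurements [5], and abstract systems with bounded input and output operators [6]. All of these controllers receive real-valued measurements. In [1], the measurement must travel continuously from one end of the domain to a controller that acts at the other.

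For finite-dimensional systems, the least information needed on such a link is given by the data-rate theorem: it is set by the sum of the real parts of the unstable eigenvalues [7], [8]. Event times can carry part or all of this information [9]–[12]. The general schemes that attain the limit use an encoder that has access to the state, or reconstructs it, and adapts its partition to the plant. For fixed sensors, Delchamps [13] showed that the input can be used to extract fine information from a coarse state quantizer, and Koplon and Sontag [14] characterized observability from the sign of the output.

This paper shows that the encoder can be replaced by a zero-crossing detector. The detector has no model of the plant and never measures an amplitude. The controller shifts the output through the plant itself, which in effect moves the detector's threshold. Two difficulties arise. The controller cannot choose which linear functional of the state is compared with the threshold. In addition, placing thresholds inverts the sampled plant and can excite unstable zero dynamics. We show that neither changes the limit. Our contributions are the following.

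- For stabilizable and detectable single-input single-output parabolic plants, and all but countably many clock periods, we give a necessary and sufficient condition for global exponential convergence from zero-crossing events. No trigger that sends empty packets with the same clock and dwell-time does better. The controller tolerates disturbances and noise with a known bound. To our knowledge, the sufficiency is new even for finite-dimensional plants of general order.
- For self-adjoint plants, we show that the control updates can be kept any prescribed time apart. As the clock is refined, this costs only a bounded amount of sensor dwell-time.

Several tools are borrowed. The converse combines the volume argument of [7], [8] with Shannon's count of constrained sequences [15]. Placing thresholds at quantiles of the uncertainty set follows posterior matching [16]. Enlarging a scale after a failed magnitude test follows [17], [18].

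Section II introduces the plant, the sensor, and the observer. Section III presents the control strategy, and Section IV proves the main results. Section V gives a numerical example, and Section VI concludes.

*Notation:* $\mathbb N$ includes zero. The state at time $t$ is $u[t]$. Vector and operator norms are written $\|\cdot\|$. Eigenvalues are counted with algebraic multiplicity. The letter $c$ denotes a positive constant that may change from line to line.

## II. Zero-Crossing Sensing and Observer Design

The guiding example is the plant of [1],
$$u_t=\varepsilon u_{xx}+\lambda u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\qquad y(t)=u(0,t),\tag{1}$$
with $\varepsilon>0$, $\lambda\in\mathbb R$, and $q\ge0$. We work with the general form
$$\begin{aligned}u[t]&=S(t)u[0]+\int_0^tS(t-t')\big(BU(t')+f(t')\big)dt',\\ y(t)&=CS(t)u[0]+\int_0^tCS(t-t')\big(BU(t')+f(t')\big)dt'+v(t),\qquad t>0.\end{aligned}\tag{2}$$
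The input $U$ and the output $y$ are scalar. The measurable disturbance $f$ and the noise $v$ satisfy $\|f(t)\|\le\Delta$ and $|v(t)|\le\Delta$, where $\Delta\ge0$ is known.

*Assumption 1:* $S$ is an analytic semigroup on a real Hilbert space $X$, and its generator $\mathcal A$ has compact resolvent. The vector $B$ belongs to the dual of $D(\mathcal A^*)$, and $C$ is a bounded functional on $D(\mathcal A)$. The functions $\|S(t)B\|$, $\|CS(t)\|$, and $|CS(t)B|$ are integrable on $(0,1)$.

Every right half-plane then contains finitely many eigenvalues $s$ of $\mathcal A$, so the function
$$H(\sigma)=\sum_s\max\{\operatorname{Re}s+\sigma,0\}\tag{3}$$
is finite and continuous. The step response $g(t)=\int_0^tCS(t')B\,dt'$ is analytic for $t>0$, and $g(0^+)=0$. The next assumption is stabilizability and detectability at a rate $\sigma\ge0$.

*Assumption 2:* For every eigenvalue with $\operatorname{Re}s\ge-\sigma$, each eigenvector $\phi$ of $\mathcal A$ satisfies $C\phi\neq0$, and each eigenvector $\psi$ of $\mathcal A^*$ satisfies $B^*\psi\ne0$.

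If there is no such eigenvalue, the zero input achieves every convergence claim below. We therefore suppose that there is one. Then $g\not\equiv0$, because these eigenvalues contribute a nonzero exponential polynomial to $g'$ and the remainder decays faster.

We call $h>0$ *regular* if $g(h)\neq0$ and $e^{(s-s')h}$ is not a root of unity for any two distinct eigenvalues $s,s'$. All but countably many $h$ are regular.

*Remark 1:* The plant (1) is self-adjoint on $L^2(0,1)$. Its eigenvalues are $\lambda-\varepsilon\mu_i^2$ and its eigenfunctions are $\cos(\mu_ix)$, where $\mu_i\tan\mu_i=q$. The three functions in Assumption 1 are $O(t^{-1/2})$. No eigenfunction vanishes at an endpoint, so Assumption 2 holds at every rate. The heat kernel is positive, so $g>0$ and every $h$ is regular. The restriction $q>(\lambda+\varepsilon)/2\varepsilon$ of [1] is not needed.

Both assumptions and the regularity of every $h$ also hold under Dirichlet actuation, where $\|S(t)B\|=O(t^{-3/4})$ and $CS(t)B$ is positive and bounded near $t=0$. Assumption 1 is not restricted to one space dimension, and it includes all finite-dimensional plants.

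### A. The Sensor

*Definition 1:* Let $h>0$ and $\tau=nh$ with an integer $n\ge1$. The points of $h\mathbb N$ are called *ticks*. The event times are $t_0=0$ and
$$t_{k+1}=\min\{t\in h\mathbb N:\ t\ge t_k+\tau,\ (-1)^ky(t)>0\}.\tag{4}$$
The sequence ends if this set is empty. An event carries no data. A *controller* is a deterministic rule that produces a locally bounded input $U(t)$ from the event times in $[0,t]$.

Let $t_k$ be the last event before a tick $t$. The tick is *armed* if $t\ge t_k+\tau$, and its *polarity* is $\varsigma=(-1)^k$. The controller knows both at the preceding tick. The closed-loop solution is constructed uniquely from tick to tick, and Zeno behavior cannot occur.

Our goal is the estimate
$$\|u[t]\|\le M(1+\Delta)\big(1+\|u[0]\|\big)^pe^{-\sigma t}+M\Delta,\qquad t\ge0,\tag{5}$$
for all $u[0]\in X$ and all $f,v$ bounded by $\Delta$. The controller is given no bound on $u[0]$.

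Let $\beta>1$ be the root of $\beta^{-1}+\beta^{-n}=1$. With $H=H(\sigma)$, the decisive condition is
$$e^{-Hh}+e^{-H\tau}>1,\qquad\text{or equivalently}\qquad e^{Hh}<\beta.\tag{6}$$

### B. The Observer

Fix $\sigma>0$ and let Assumptions 1 and 2 hold. Let $P$ be the spectral projection for $\operatorname{Re}s\ge-\sigma$. Its range $X_s$ is the *slow subspace*, and $N=\dim X_s$.

In all controller constructions, including the propositions and lemmas, we multiply every signal by $e^{\sigma t}$. This leaves the events unchanged, replaces $\mathcal A$ by $\mathcal A+\sigma$, and replaces the disturbance bound by $\Delta e^{\sigma t}$. An input held constant from time $t'$ becomes $Ve^{\sigma(t-t')}$, which we call a *hold* of value $V$. The step response becomes $e^{\sigma t}g(t)$. We keep the symbols $\mathcal A,S,g$ for the weighted objects.

The restriction of $S(t)$ to $X_s$ is defined for all real $t$. With $A=S(h)|_{X_s}$, we have for some $\nu>0$
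$$\det A=e^{Hh},\qquad\|S(t)(I-P)\|\le ce^{-\nu t}\quad(t\ge0).\tag{7}$$
We will also use
$$\sup_{t\le0}\big\|S(t)|_{X_s}\big\|<\infty.\tag{8}$$
This holds if the plant is self-adjoint, or if it has no eigenvalue on the line $\operatorname{Re}s=-\sigma$.

The observer $(\hat u,\hat y)$ is a copy of (2) with the same input, with $f=v=0$, and with $\hat u[0]=0$. At certain ticks the controller adds a *correction* $\zeta\in X_s$ to $\hat u$. The input cancels in the equation for the error $\tilde u=u-\hat u$. We write $z=P\tilde u$ for the slow error.

If $g(h)\ne0$, the hold on $[jh,(j+1)h)$ of value
$$U_j=-\frac{\theta_{j+1}+CS(h)\hat u[jh]}{g(h)}\tag{9}$$
gives $\hat y((j+1)h)=-\theta_{j+1}$. At that tick $y=(y-\hat y)-\theta_{j+1}$. The sensor therefore compares the output error with a *threshold* $\theta_{j+1}$ chosen by the controller.

*Proposition 1:* Let $h$ be regular.

1. The pair $(A^k,C)$ is observable for every $k\ge1$.
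2. There are $m\in\mathbb N$ and $c_1>0$ such that, for $\xi\in X_s$, the inequalities $(-1)^iCA^{ni}\xi\ge-1$ for $0\le i\le m$ imply $\|\xi\|\le c_1$.
3. For every $\omega>0$ there are $d\in\mathbb N$ and $c_\omega>0$ with the following property. From any state $\hat u_*$ that the observer can reach, there are $d$ holds of length $h$, of size at most $c_\omega\|\hat u_*\|$, such that $\|\hat u\|\le c_\omega e^{-\omega t}\|\hat u_*\|$ after a further time $t$ with zero input.

*Proof:* See Appendix A.

*Proposition 2:* Let $\mathcal A$ be self-adjoint and $a>0$. There are $c,\tau_0>0$ such that the following holds for all $\tau\ge\tau_0$ and all nodes $r_1<\dots<r_N$ with consecutive gaps in $[\tau,\tau+a]$. Any prescribed values $Cw(r_1),\dots,Cw(r_N)$ determine exactly one solution of $\dot w=\mathcal Aw$ in $X_s$, and
$$\|w(t)\|\le ce^{H\tau}\max_i|Cw(r_i)|\qquad\text{for }t\le r_N+\tau+a.\tag{10}$$
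If $Cw(r_i)=0$ for all $i<N$, then
$$\|w(t)\|\le c\,|Cw(r_N)|\qquad\text{for }t\le r_N.\tag{11}$$

*Proof:* See Appendix B.

## III. Observer-Based Control from Zero-Crossing Events

*Definition 2:* Let $\Omega,\kappa\ge1$ and $F(t)=1+\kappa\Delta e^{\sigma t}$. The control strategy has two parts.

1. (The routine) Time is divided into *runs*. Run $k$ starts at a tick $T_k$, with $T_0=0$, and is given a scale $R_k>0$. The routine chooses the inputs and corrections, ends the run at a tick $T_{k+1}$, and reports success or failure.
2. (The supervisor) The scales are $R_0=F(0)$ and
$$R_{k+1}=\begin{cases}\max\{R_k,F(T_{k+1})\}&\text{after a success},\\ \max\{\Omega R_k,F(T_{k+1})\}&\text{after a failure.}\end{cases}\tag{12}$$

Within a run, let $z^\circ$ be the undisturbed slow error. It equals $z$ at the start, obeys $\dot z^\circ=\mathcal Az^\circ$, and jumps by $-\zeta$ at each correction. Given $\delta>0$, a run at scale $R$ is *quiet* if
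$$\|z-z^\circ\|\le\delta R,\qquad|y-\hat y-Cz^\circ|\le\delta R\tag{13}$$
throughout the run.

A routine is *admissible* if there are $\Lambda>0$ and $\delta\in(0,1/2]$ such that the following hold for every nondecreasing sequence of scales.

- **(A1)** Whatever events occur, a run at scale $R$ lasts between $h$ and $\Lambda$. During it, $|U|$, $\|\hat u\|$, and the sum of the norms of the corrections are at most $\Lambda R$.
- **(A2)** A quiet run succeeds if $\|z\|\le\delta R$ at its start, or if the preceding run was quiet and successful.
- **(A3)** A quiet successful run ends with $\|z\|\le\Lambda R$.

*Lemma 1:* For an admissible routine there are $\Omega,\kappa,M,p$, independent of $\Delta$, such that the strategy of Definition 2 gives (5) in the original variables.

*Proof:* Put $L=1+\ln(1+\|u[0]\|)$. The constants below do not depend on $u[0]$, $\Delta$, $f$, or $v$. Since the corrections lie in $X_s$,
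$$(I-P)\tilde u[t]=S(t)(I-P)u[0]+\int_0^tS(t-t')(I-P)f(t')\,dt'.$$
By (7) and Assumption 1, the norm of this term is at most
$$c\big(e^{-\nu t}\|u[0]\|+\Delta e^{\sigma t}\big),\tag{14}$$
and for $t\ge1$ so is its contribution to $y-\hat y$. During run $k$ we also have $\|z-z^\circ\|+|v|\le c\Delta e^{\sigma T_k}$. Now $R_k\ge F(T_k)$ and $T_k\ge kh$. We can therefore fix $\kappa$ so that all runs from some index $k_0\le cL$ onward are quiet.

By (A1), every run satisfies
$$\|z(t)\|\le c_2\big(\|z(T_k)\|+R_k\big),\qquad T_k\le t\le T_{k+1},\tag{15}$$
with $c_2\ge1$ independent of $\Omega$. Choose $\Omega=2c_2/\delta$ and put $\chi_k=\|z(T_k)\|/R_k$. Then $\chi_{k+1}\le c_2(\chi_k+1)$ for every $k$, so $\chi_k\le e^{c(L+k)}$. After a failure we have the stronger bound
$$\chi_{k+1}\le\delta\max\{\chi_k,1\}.$$
Consecutive failures starting at $k_0$ thus bring $\chi_k$ down to $\delta$ within $cL$ runs. By (A2), some run $k_1$ with $k_0\le k_1\le cL$ succeeds, and so do all later runs. By (A3), $\chi_k\le\Lambda$ for $k>k_1$.

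From (12), $R_{k+1}\le\max\{\Omega,e^{\sigma\Lambda}\}R_k$. Hence $R_k\le(1+\Delta)e^{cL}$ for $k\le k_1$, and $R_k=\max\{R_{k_1},F(T_k)\}$ afterwards. With (A1) and (15), this gives
$$\|\hat u[t]\|+\|z(t)\|\le(1+\Delta)e^{cL}+c\Delta e^{\sigma t},\qquad t\ge0.$$
Adding (14) and removing the weight proves (5). ∎

The next lemma shows that well-placed thresholds locate the slow error whenever (6) holds.

*Lemma 2:* Let $h$ be regular, let (6) and (8) hold, and let $\rho>0$. There are $c,D>0$ such that for every $\eta\in(0,1/2]$ there is a *search* with the following properties. Started at any tick, numbered $0$, it chooses a threshold $\theta_j$ for each armed tick $j\ge1$ from the earlier events. It stops at a tick $J$ and returns $\zeta\in X_s$.

1. Whatever events occur, $J\le c\ln(1/\eta)$, $|\theta_j|\le c\|A\|^j$, and $\|\zeta\|\le c\|A\|^J$.
2. Suppose that $z_0\in X_s$, $\|z_0\|\le\rho$, and
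$$|y(jh)+\theta_j-CA^jz_0|\le\eta\tag{16}$$
at every armed tick $1\le j\le J$. Then $\|A^Jz_0-\zeta\|\le D\eta$.

*Proof:* By (6), we can choose $\alpha\in(0,1)$ with
$$e^{Hh}(1+\alpha)\beta^{n\alpha-1}<1.\tag{17}$$

*The search.* We maintain a convex body $K\subset X_s$ of candidates for $z_0$, initially the ball of radius $\rho+1$ about the origin. At an armed tick $j$ with polarity $\varsigma$, put $\varphi_j(\xi)=CA^j\xi$. Choose $\theta_j$ so that
$$\operatorname{vol}\{\xi\in K:\ \varsigma(\varphi_j(\xi)-\theta_j)>0\}=\beta^{-n}\operatorname{vol}K.$$
The complementary part has volume $\beta^{-1}\operatorname{vol}K$. If the sensor fires, intersect $K$ with $\{\varsigma(\varphi_j-\theta_j)\ge-2\eta\}$. If it is silent, intersect $K$ with $\{\varsigma(\varphi_j-\theta_j)\le2\eta\}$.

Stop when $\operatorname{diam}(A^jK)\le D\eta$, or at a deadline specified below. Return the centroid $\zeta$ of $A^JK$. The body always has positive volume, and $\theta_j\in\varphi_j(K)$ when it is chosen. This gives the bounds on $\theta_j$ and $\zeta$.

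*The effect of one cut.* If the interval $\varphi_j(K)$ has length $w$, then a slab $\{\theta\le\varphi_j\le\theta+2\eta\}$ contains at most the fraction $2N\eta/w$ of $K$. Indeed, $K$ contains the two cones over any level section whose apexes minimize and maximize $\varphi_j$. The density of $\varphi_j$ under the uniform distribution on $K$ is therefore at most $N/w$.

Call an armed tick *thin* if $w\le2N\beta^n\eta/\alpha$ before the cut. At an armed tick that is not thin, the volume is multiplied by at most
$$(1+\alpha)\beta^{-n}\ \text{ after an event},\qquad(1+\alpha)\beta^{-1}\ \text{ after silence}.\tag{18}$$
In both cases, the power of $\beta^{-1}$ is the number of ticks until the next armed tick. At a thin tick the volume does not increase, so we lose at most a factor $\beta^n$ compared with (18).

*Thin ticks are rare.* By Szemerédi's theorem [19], there is $\ell$ such that any set of at least $\alpha\ell$ integers among $\ell$ consecutive ones contains an arithmetic progression of length $N$. Suppose the ticks $j,j-k,\dots,j-(N-1)k$ are thin, with $1\le k\le\ell$. Since $K$ only shrinks, each of the functionals
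$$C,\ CA^{-k},\ \dots,\ CA^{-(N-1)k}$$
varies by at most $2N\beta^n\eta/\alpha$ on $A^jK$. These functionals are linearly independent by Proposition 1. Hence $\operatorname{diam}(A^jK)\le D\eta$, with one constant $D$ for all $k\le\ell$. This defines $D$, independently of $\eta$.

Consequently, if the diameter test has not been met by an armed tick $j$, at most $\alpha(j+\ell)$ ticks have been thin. The first armed tick is at most $n$, so (18) gives
$$\operatorname{vol}K\le c\big((1+\alpha)\beta^{n\alpha-1}\big)^j.\tag{19}$$

*The volume cannot become too small.* Assume (16). By (8), there is $c'>0$ such that every point $\xi=z_0+A^{-j}\xi'$ with $\|\xi'\|\le c'\eta$ satisfies
$$\|\xi-z_0\|\le1,\qquad|\varphi_i(\xi-z_0)|\le\eta\quad(i\le j).$$
Such a point lies in the initial ball and, by (16), survives every cut up to tick $j$. Thus $z_0\in K$ and, by (7),
$$\operatorname{vol}K\ge c\,\eta^Ne^{-Hhj}.\tag{20}$$

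Comparing (19) and (20) and using (17), we obtain $j\le c\ln(1/\eta)$. Armed ticks are at most $n$ apart. Under (16), the diameter test is therefore met by a tick $c\ln(1/\eta)$, with a larger $c$. We impose this tick as the deadline in all cases. This proves the first claim, and the second follows from $z_0\in K$. ∎

## IV. Main Results

*Theorem 1:* Let Assumption 1 hold, and let $\sigma>0$, $H=H(\sigma)$, and $\tau=nh$.

(a) Suppose that Assumption 2 holds at rate $\sigma$, that $h$ is regular, and that $e^{-Hh}+e^{-H\tau}>1$. Then there are $M,p>0$ such that, for each $\Delta\ge0$, a controller driven by the events (4) achieves (5). Its input is constant between ticks.

(b) Suppose that $e^{-Hh}+e^{-H\tau}<1$. Take any controller and any rule that generates events on ticks at least $\tau$ apart. The rule may use the full state and its history. Then there is an initial state whose undisturbed solution is not $O(e^{-\sigma t})$.

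*Proof:* (a) Increase $\sigma$ slightly, so that no eigenvalue lies on $\operatorname{Re}s=-\sigma$ while Assumption 2 and (6) still hold. Then (8) holds. By Lemma 1, it suffices to construct an admissible routine.

A run at scale $R$ consists of a test, a search, and a reset. We take $\delta=\eta$, with $\eta\le1/2$ chosen below. We assume inductively that $\|\hat u\|\le R$ at the start, and number the ticks from there. During the test and the search, we use (9) before each armed tick and the zero input before the other ticks.

*Test.* Let $j_0\in\{1,\dots,n\}$ be the first armed tick, take $m$ from Proposition 1, and put
$$\Theta=2+\max_{0\le j\le(m+1)n}\|CA^j\|.$$
At the ticks $j_0+in$, $0\le i\le m$, use the threshold $-\varsigma\Theta R$. If the sensor is silent at one of them, the run will report failure and goes directly to the reset. Otherwise the test is passed and the run will report success.

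In a quiet run, $\varsigma y$ differs from $\Theta R+\varsigma Cz^\circ$ by at most $R$ at these ticks. The test is therefore passed if $\|z\|\le R$ at the start. Conversely, suppose a quiet run passes. The polarities alternate, so with $\varsigma_0$ the first of them,
$$\varsigma_0(-1)^iCA^{ni}z^\circ(j_0h)\ge-(\Theta+1)R,\qquad0\le i\le m.$$
By Proposition 1, $\|z^\circ\|\le\rho R$ at the last tick of the test, where $\rho=c_1(\Theta+1)\|A^{mn}\|$.

*Search.* After a passed test, apply Lemma 2 with this $\rho$, multiplying its thresholds and its result by $R$. Use the result as a correction. In a quiet run, (13) gives (16) for the signals divided by $R$. After the correction we therefore have
$$\|z^\circ\|\le D\eta R.\tag{21}$$

Whatever events occur, the test and the search together take at most $c\ln(1/\eta)$ ticks, and the thresholds grow at most geometrically. By (9), $|U|$ and $\|\hat u\|$ are at most $c(\|\hat u[jh]\|+|\theta_{j+1}|)$ between ticks $j$ and $j+1$, where $\theta_{j+1}=0$ if that tick is not armed. Hence there is $b>0$, *independent of $\eta$*, such that
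$$|U|,\ \|\hat u\|,\ \|\zeta\|\le\eta^{-b}R\tag{22}$$
up to the start of the reset.

*Reset.* Put $\Gamma=\max\{2,\|A\|\}$ and choose $\omega$ with $e^{-\omega h}\Gamma^b<1$. Apply the $d$ holds of Proposition 1, and then the zero input for $W$ ticks. Set
$$\eta=\frac{\Gamma^{-d-W}}{D+1}.$$
By (22), every run ends with
$$\|\hat u\|\le c_\omega(D+1)^b\,\Gamma^{bd}\big(e^{-\omega h}\Gamma^b\big)^WR.$$
Fix $W\ge1$ so large that this is at most $R$. This fixes $\eta$, closes the induction on $\|\hat u\|$, and proves (A1).

By (13) and (21), a quiet successful run ends with
$$\|z\|\le(\Gamma^{d+W}D+1)\eta R\le R.$$
This proves (A3). The scales do not decrease, and a quiet run with $\|z\|\le R$ at its start passes the test. Hence (A2) also holds.

(b) We use the original variables, with $P$, $X_s$, and $N$ as before. Let $\mathcal N_j$ be the number of subsets of $\{1,\dots,j\}$ whose elements are at least $n$ apart. Then $\mathcal N_j=\mathcal N_{j-1}+\mathcal N_{j-n}$ for $j\ge1$, with $\mathcal N_j=1$ for $j\le0$. By induction, $\mathcal N_j\le\beta^{j+n}$ for $j\ge -n$. Thus at most $c\beta^j$ different inputs can occur on $[0,jh]$.

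For $i\in\mathbb N$, let $E_i$ be the set of $u[0]\in X_s$ whose undisturbed solution satisfies $\|u[t]\|\le ie^{-\sigma t}$ for all $t$. The vector $Pu[jh]-S(jh)u[0]$ depends only on the input. So $E_i$ is covered by $c\beta^j$ translates of the image under $S(-jh)|_{X_s}$ of a ball of radius $i\|P\|e^{-\sigma jh}$. Its outer measure is at most
$$c\,i^N\big(\beta e^{-Hh}\big)^j.$$
This tends to zero because $e^{Hh}>\beta$. Hence $\bigcup_iE_i$ is a null subset of $X_s$. ∎

*Corollary 1:* Let Assumption 1 hold, let $h$ be regular, and put $H=H(0)$. There exist $\sigma>0$ and a controller driven by (4) for which every undisturbed solution is $O(e^{-\sigma t})$ if and only if Assumption 2 holds at rate $0$ and $e^{-Hh}+e^{-H\tau}>1$. For $H>0$, this inequality reads
$$\tau<\tau^*(h):=\frac1H\ln\frac1{1-e^{-Hh}}.\tag{23}$$
For the plant (1), the inequality alone is necessary and sufficient, for every $h$.

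*Proof:* Both conditions persist for small $\sigma>0$, so Theorem 1(a) gives sufficiency. If the inequality fails, then $H(0)>0$. Hence $H(\sigma)>H(0)$ for all $\sigma>0$, and Theorem 1(b) applies.

If $B^*\psi=0$ for an eigenvector with $\operatorname{Re}s\ge0$, then $\langle u[t],\psi\rangle$ evolves independently of the input and does not decay. If $C\phi=0$, normalize $\phi$ so that $\operatorname{Re}\phi\ne0$. The initial states $0$ and $\operatorname{Re}\phi$ produce the same events and inputs, and the difference of their solutions does not tend to zero. The last claim follows from Remark 1. ∎

The controller of Theorem 1 may update the input at every tick. The next result also imposes a dwell-time on the actuator, as in [1].

*Theorem 2:* Let $\mathcal A$ be self-adjoint, let Assumptions 1 and 2 hold at a rate $\sigma>0$, and put $H=H(\sigma)$. For every $\tau_a>0$ there are $c_0,\tau_0>0$ with the following property. If $\tau=nh\ge\tau_0$ and
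$$he^{H\tau}\le c_0,\tag{24}$$
then there are $M,p>0$ such that, for each $\Delta\ge0$, a controller driven by (4) achieves (5) with a piecewise constant input whose updates are at least $\tau_a$ apart.

In particular, if $H>0$, the largest sensor dwell-time compatible with (5) and with the actuator dwell-time $\tau_a$ is $H^{-1}\ln(1/h)+O(1)$ as $h\to0$.

*Proof:* We again construct an admissible routine. Here the constants $c$ do not depend on $h$, $\tau$, $R$, or $c_0$.

Choose $a\ge\tau_a$ with $g(a)\ne0$. The function
$$G(\gamma)=g(2a)g(a+\gamma)-g(a)g(2a+\gamma)$$
is analytic for $\gamma>-a$ and tends to $-g(a)^2$ as $\gamma\to-a$. Fix $\gamma\in(0,a/2)$ with $G(\gamma)\ne0$, and let $\gamma_h=h\lceil\gamma/h\rceil$. By (24), $h\le c_0$. For small $c_0$ we thus have $\gamma_h\le a$ and $|G(\gamma_h)|\ge|G(\gamma)|/2$. We take $\tau_0\ge(N+4)a$, and large enough for Proposition 2.

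*The routine.* To *clear* from a time $t$ means to keep the current hold until $t+a$, apply $N$ holds of length $a$ that make $P\hat u=0$, and then apply the zero input. Such holds exist and depend linearly on $P\hat u[t+a]$, since the slow modes are controllable and their eigenvalues are real.

A run begins with a list of nodes $r_{1-N}<\dots<r_0$, where $r_0$ is an event.

- After a successful run, the nodes are the last $N$ events of that run.
- Otherwise, let $T$ be the starting time of the run and clear from $T$. Let $r_0$ be the first event in $(T+\tau,T+2\tau]$, and put $r_{-i}=r_0-i\tau$. If no such event has occurred by $T+2\tau-a$, start at that time the hold that gives $\varsigma\hat y(T+2\tau)=R$. If there is still none at $T+2\tau$, the run ends and fails.

The run then makes $N$ *probes*. For probe $j$, let $t^\circ=r_{j-1}+\tau$ be the next armed tick. Clear from $r_{j-1}$. Then change the input at $t^\circ-2a$ and $t^\circ-a$, by steps $V_1$ and $V_2$. Until the next correction, for $t\ge t^\circ$,
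$$\hat y(t)=CS(t-t^\circ+2a)\hat u[t^\circ-2a]+V_1g(t-t^\circ+2a)+V_2g(t-t^\circ+a).\tag{25}$$
Since $G(\gamma_h)\ne0$, we can choose the steps so that this function satisfies
$$\varsigma\hat y(t^\circ)=-R,\qquad\varsigma\hat y(t^\circ+\gamma_h)=R.\tag{26}$$

If the sensor fires at $t^\circ$, or stays silent through $t^\circ+\gamma_h$, the run ends there and fails. Otherwise, let $r_j\in(t^\circ,t^\circ+\gamma_h]$ be the event. At $r_j$, apply the correction $\zeta_j$ defined by
$$C\zeta_j=-\hat y(r_j^-),\qquad CS(r_i-r_j)\zeta_j=0\quad(j-N<i<j).\tag{27}$$
If all $N$ probes are completed, the run ends at $r_N$ and succeeds. Every run and every probe starts with a clearing, so all control updates are at least $a$ apart.

*Proof of (A1).* Suppose $\|\hat u\|,|U|\le c_3R$ when a clearing starts. By (7), if $\tau_0$ is large in terms of $c_3$, then $\|\hat u\|\le R$ once a time $\tau-2a$ has elapsed, and for as long as the input stays zero.

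The holds that follow, and the resulting $\|\hat u\|$, are then at most $cR$ up to the next clearing. By (25), $|\hat y|$ and $|\hat y'|$ are at most $cR$ on the interval $[t^\circ,t^\circ+\gamma_h]$, up to the correction. By (11),
$$\|S(t)\zeta_j\|\le cR\qquad(t\le0).\tag{28}$$
None of these constants depends on $c_3$. We can therefore fix $c_3$, and then $\tau_0$, so that the hypothesis holds again at the next clearing. A run lasts at most $2\tau+N(\tau+a)$, and (A1) follows.

*Proof of (A3).* Take $\delta\le\min\{h,1/4\}$ and consider a completed probe in a quiet run. The tick $r_j-h$ is armed and silent, so $\varsigma y(r_j-h)\le0<\varsigma y(r_j)$. Therefore
$$|y(r_j)|\le|y(r_j)-y(r_j-h)|\le2\delta R+ch\big(R+\|z^\circ(r_j^-)\|\big).$$
Put $e_j=Cz^\circ(r_j^+)=Cz^\circ(r_j^-)+\hat y(r_j^-)$. By (13),
$$|e_j|\le c_4h\big(R+\|z^\circ(r_j^-)\|\big).\tag{29}$$

For $\xi\in X_s$, define
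$$|\xi|_j=\max_{j-N<i\le j}|CS(r_i-r_j)\xi|.$$
By (8), $|\xi|_j\le c\|\xi\|$. By (27), a correction does not change the values at the preceding $N-1$ nodes. A successful run thus ends with $|z^\circ(r_N^+)|_N=\max_j|e_j|=:\bar e$. Moreover,
$$z^\circ(r_j^-)=S(r_j-r_N)z^\circ(r_N^+)+\sum_{i=j}^NS(r_j-r_i)\zeta_i.$$
By (10) and (28), this vector has norm at most $ce^{H\tau}\bar e+cR$. Inserting this in (29) and using (24) gives $\bar e\le chR+cc_0\bar e$. For small $c_0$, we obtain $\bar e\le chR$. With (13),
$$|z(r_N^+)|_N\le c_5hR,\tag{30}$$
where $c_5\ge2c_4$ is independent of $h$, $\tau$, and $c_0$. Now (10) gives (A3).

*Proof of (A2).* In a quiet run, suppose probe $j$ starts with $|z^\circ|_{j-1}\le c_5hR$. By (10) and (24), $\|z^\circ\|\le cc_5c_0R$ until the correction. For small $c_0$ this gives $\|z^\circ\|\le R$ and $|Cz^\circ|\le R/2$.

By (13) and (26), the sensor is then silent at $t^\circ$ and fires by $t^\circ+\gamma_h$. By (29), $|e_j|\le2c_4hR$, so $|z^\circ(r_j^+)|_j\le c_5hR$. By induction, the run succeeds provided that $r_0$ occurs and
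$$|z^\circ(r_0)|_0\le c_5hR.\tag{31}$$

If the preceding run was quiet and successful, (31) follows from (30), because the scales do not decrease. If instead $\|z\|\le\delta R$ at the start, then $\|z^\circ\|\le ce^{2H\tau}\delta R$ before the first probe. Choose $\delta$ small in terms of $h$ and $\tau$. When a new event $r_0$ is required and none occurs in $(T+\tau,T+2\tau)$, the tick $T+2\tau$ is armed and $\varsigma y>0$ there. So $r_0$ occurs, and (31) holds.

The routine is admissible, and Lemma 1 gives (5).

For the last claim, (24) allows every $\tau\in h\mathbb N$ between $\tau_0$ and $H^{-1}\ln(c_0/h)$. Theorem 1(b) excludes $\tau>-H^{-1}\ln(1-e^{-Hh})$. Both bounds are $H^{-1}\ln(1/h)+O(1)$. ∎

*Remark 2:* A periodic sensor that sends one bit every $\tau$ time units corresponds to $h=\tau$. For an unstable plant it requires $\tau<\ln2/H(0)$, however the bit is computed. Corollary 1 shows that, for regular periods, the sign of the output already attains this limit. With event triggering, $\tau^*(h)\to\infty$ as $h\to0$. The advantage over one-bit periodic sampling is therefore unbounded, but it grows only logarithmically with the clock frequency.

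*Remark 3:* As in [1], the conclusion is global exponential convergence. For an unstable plant with the sensor (4), it cannot be strengthened to include Lyapunov stability. Take $u[0]$ with an unbounded free solution, and consider the first tick interval on which the controller applies a nonzero input. All positive multiples of $u[0]$ generate the same events before this interval. They receive the same input on it, however small they are.

*Remark 4:* Theorem 1 does not decide whether the rate $\sigma$ is attained when equality holds in (6). This does not affect Corollary 1. Both constructions assume an exact model and no transmission delay, and their transients can be very large. In particular, (9) divides by $g(h)$, which for the plant (1) is exponentially small in $1/h$. The routine of Theorem 2 avoids this division.

## V. Numerical Example

We evaluate (23) for the plant (1) with $\varepsilon=0.1$ and $q=2.3$, as in [1]. The numbers come from the formula, not from a simulation. The first roots of $\mu\tan\mu=q$ are approximately $1.118$, $3.698$, and $6.618$.

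For $\lambda=0.25$, the value used in [1], the only unstable eigenvalue is about $0.125$. For $\lambda=2$, which violates the condition on $q$ in [1], the unstable eigenvalues are about $1.875$ and $0.632$. The table gives the limiting dwell-times in seconds.

| $\lambda$ | $H(0)$ | Periodic, one bit | $\tau^*(0.1)$ | $\tau^*(0.01)$ | $\tau^*(0.001)$ |
|---|---|---|---|---|---|
| $0.25$ | $0.125$ | $5.5$ | $35.1$ | $53.5$ | $71.9$ |
| $2$ | $2.507$ | $0.28$ | $0.6$ | $1.5$ | $2.4$ |

With a 10 ms clock, the first plant can thus be stabilized by empty packets that are at least 53 s apart. No trigger on that clock achieves exponential convergence with empty packets at least 54 s apart.

## VI. Conclusion

We have shown that, for stabilizable and detectable single-input single-output parabolic plants and regular clock periods, a zero-crossing detector permits global exponential convergence exactly when $e^{-Hh}+e^{-H\tau}>1$. Giving the trigger the full state and a model does not enlarge this range. For self-adjoint plants, a prescribed dwell-time between control updates costs only a bounded amount of sensor dwell-time as $h\to0$.

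The exact limit under an actuator dwell-time remains open. So do the limits with transmission delays and with several detectors, where a threshold may have to be placed before the answers to earlier or simultaneous comparisons are known.

## Appendix A: Proof of Proposition 1

1. On the generalized eigenspace of $s$, the operator $S(kh)-e^{skh}$ equals $\mathcal A-s$ times an invertible operator. By regularity, distinct $s$ give distinct $e^{skh}$. Hence every eigenvector of $A^k$ is an eigenvector of $\mathcal A$. Assumption 2 and the Hautus test give observability.

2. Put $E=-A^n$. If $E$ had a positive eigenvalue, then $e^{s\tau}<0$ for some eigenvalue $s$. This would give $s\ne\bar s$ and $e^{(s-\bar s)nh}=1$, contrary to regularity.

   Suppose the claim is false. Then for each $m$ there is $\xi_m$ with $\|\xi_m\|>m$ and $CE^i\xi_m\ge-1$ for $i\le m$. A limit point $\xi$ of $\xi_m/\|\xi_m\|$ is a unit vector with $CE^i\xi\ge0$ for all $i$.

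   By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. The rational function $\sum_i(CE^i\xi)x^i=C(I-xE)^{-1}\xi$ has no positive pole, so it is a polynomial. Thus $CE^i\xi=0$ for all large $i$. Since $E$ is invertible and $(E,C)$ is observable, $\xi=0$, a contradiction.

3. Let $Q$ be the spectral projection of the weighted generator for $\operatorname{Re}s\ge-\omega$. Let $Y$ be the controllable subspace of the finite-dimensional pair $(\mathcal A|_{\operatorname{ran}Q},QB)$. It is invariant under $\mathcal A$, so $PY\subset Y$. By Assumption 2, $PY=X_s$. Hence all corrections lie in $Y$, and $Q\hat u\in Y$ at all times.

   A controllable real system stays controllable under zero-order hold if no two eigenvalues differ by a nonzero multiple of $2\pi i/h$ [20]. Regularity ensures this, and the weighting does not affect it. So $d=\dim Y$ holds, linear in $Q\hat u_*$, give $Q\hat u=0$. The claim follows from $\|S(t)(I-Q)\|\le ce^{-\omega t}$. ∎

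## Appendix B: Proof of Proposition 2

Since $C$ is scalar, Assumption 2 makes the slow eigenvalues simple. After weighting, they are $0\le s_1<\dots<s_N$, with sum $H$. Write $w(t)=\sum_kw_ke^{s_kt}\phi_k$, with eigenvectors normalized by $C\phi_k=1$. The interpolation conditions form a linear system with matrix $(e^{s_kr_i})_{i,k}$.

Put $\Pi=\exp\big(\sum_ks_kr_k\big)$. This is the term of the determinant given by the identity permutation. Removing an inversion from a permutation increases the exponent by at least $\tau\min_k(s_{k+1}-s_k)$. Every other term is therefore at most $e^{-c\tau}\Pi$ in absolute value. For large $\tau_0$, the determinant is at least $\Pi/2$.

By Cramer's rule, $w_ke^{s_kt}$ times the determinant is a sum of $N!$ terms of the form
$$\pm Cw(r_i)\exp\Big(\sum_ls_lr'_l\Big),$$
where $(r'_l)$ is an arrangement of the nodes with $r_i$ replaced by $t$. The exponent is largest when the $r'_l$ are in increasing order.

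If $t\le r_N+\tau+a$, the $l$-th smallest of these times is at most $r_l+\tau+a$. Since all $s_l\ge0$, the exponential is at most $e^{H(\tau+a)}\Pi$. This proves (10).

If only $i=N$ contributes and $t\le r_N$, the $l$-th smallest time is at most $r_l$. The exponential is then at most $\Pi$, which proves (11). ∎
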